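# The Role of the KL Term in Variational Classifiers: Sharp Generalization Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vera, Rey Vega and Piantanida bounded the generalization error of a classifier with a stochastic encoder in terms of the mutual information between input and representation. Their bound also depends on a partition of the input space, on the latent dimension, and polynomially on a covering number of the whole model. We remove the partition and the dimension, make the dependence on the covering number logarithmic, and use a conditional mutual information that can be evaluated on the training set. For soft-max decoders we then remove the decoder from the cover. If an arbitrary encoder has average Kullback–Leibler (KL) divergence $R$ from a Gaussian prior, fitting the decoder to $n$ samples costs order $\sqrt{R\log(e+n/R)/n}$, whatever the latent dimension and the size of the weights. Gaussian encoders attain this rate, including the logarithm. The statement becomes false if $R$ is replaced by the mutual information.

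## 1 Introduction

A variational classifier maps an input $X$ to a random representation $U$ and predicts the label $Y$ from $U$. It is trained on the cross-entropy plus the average KL divergence from the encoder to a prior, usually a Gaussian [2]. The customary justification is that this KL term bounds the mutual information $\mathcal I(X;U)$. Vera, Rey Vega and Piantanida [1] supported this view with a generalization bound, which they summarize as $\mathcal O(\sqrt{\mathcal I(X;U)}\,\log n/\sqrt n)$. The summary hides several quantities that can be very large, and they leave the tightness of the bound open. We strengthen their theorem and prove matching lower bounds.

### 1.1 Our Contributions

Suppose that the encoder is selected among $N$ candidates and that the decoder is any soft-max layer. Ignoring the number of classes, the range of the loss and the confidence level, Theorem 1 gives

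$$
|\text{true}-\text{empirical cross-entropy}|\lesssim
\underbrace{\sqrt{\frac{\min\{1,\widehat{\mathcal I}\}\log N}{n}}+\frac{\log N}{n}}_{\text{choosing the encoder}}
+\underbrace{\sqrt{\frac{1+\widehat R\log(e+n/\widehat R)}{n}}}_{\text{fitting the decoder}} . \tag{1}
$$

Here $\widehat{\mathcal I}$ is the value of $\mathcal I(X;U|Y)$ on the training set, and $\widehat R$ is the KL term of the training objective. Nothing is assumed about the form of the encoders. Neither the latent dimension nor the weights appear.

For the arbitrary decoders allowed in [1], the same bound holds without the summand containing $\widehat R$. In that case $N$ is the size of the net used in [1], and the radius of the net is added.

Theorem 2 shows that every term of (1) is needed. For two classes and KL level $R\ge1$, the worst-case error has exact order

$$
\sqrt{\frac{\log N+R\log(e+n/R)}{n}} .
$$

It also gives a fixed Gaussian encoder with $\mathcal I(X;U)\le\log(2n+1)$ on which a soft-max decoder overfits by a constant. So the summary formula of [1] cannot hold with a universal constant, even for a fixed encoder. For $R\ge1$ it does hold for a fixed encoder once the mutual information is replaced by the KL term. Its factor $\log n$ can then be lowered to $\sqrt{\log n}$, and no further.

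### 1.2 Related Literature

The closest work is [1], which builds on the finite-alphabet analysis of Shamir, Sabato and Tishby [3]. Hafez-Kolahi et al. [4] observed that $\mathcal I(X;U)$ alone cannot control a learned encoder. Kawaguchi et al. [5] obtained bounds of the form

$$G_3\sqrt{\big(\mathcal I(X;U|Y)+\mathcal I(\text{encoder};\text{sample})+G_2\big)/n}+G_1/\sqrt n .$$

The factors $G_i$ depend on the problem and are controlled as $n\to\infty$. Our constants are universal, which the example above rules out for a bound of that form.

Sefidgaran, Zaidi and Krasnowski [6, 7] use the joint KL divergence of all training and test representations from a symmetric prior, and [7] proposes Gaussian mixture priors. Their results allow arbitrary decoders and learned encoders. With a product prior, however, the joint divergence is about $2nR$, so the bound does not vanish at a fixed KL level $R$. See also [8]. Fathollah Pour and Ashtiani [9] obtain covering numbers for noisy networks that do not depend on the weights but grow with the widths. We know of no earlier bound for general encoders that vanishes at fixed $R$ at the rate in (1) and is free of both dimension and norms.

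The encoder terms are the easy part of our result. They combine Pinsker's inequality with variance-sensitive bounds in the style of [10, 11]. The decoder term starts from a greedy search for non-Gaussian directions, an idea found in projection pursuit [12] and in entropy increment arguments [13, 14]. It also uses a combinatorial estimate of Mendelson and Vershynin [15] and the familiar splitting of a Rademacher process into an $\ell_2$ part and an $\ell_1$ part [16].

Section 2 describes the model. Section 3 states the upper bound and Section 4 the lower bounds. Section 5 concludes. The proofs are in Appendices A and B, and the results we quote are in Appendix C.

#### Notation and Conventions

Logarithms are natural. The letter $C$ denotes a universal constant that may change from line to line. Suprema are assumed measurable.

| Symbol | Meaning |
|---|---|
| $k\ge2$ | Number of classes |
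| $P$, $P_n$ | Law of $(X,Y)$ and its empirical version |
| $\mu h$ | Integral of $h$ against the signed measure $\mu$ |
| $\lVert\mu\rVert$ | Total mass of the variation of $\mu$ |
| $\Pi_V$ | Orthogonal projection onto $V$ |
| $\sigma_1,\dots,\sigma_n$ | Independent uniform signs |
| $\widehat{\mathfrak R}(\mathcal F)$ | $\frac1n\mathbb E_\sigma\sup_{f\in\mathcal F}\sum_i\sigma_if(X_i,Y_i)$ |

## 2 Definitions

### 2.1 The Learning Model

We use the model of [1]. A parameter $\theta\in\Theta$ specifies an encoder $q^\theta(\cdot|x)$, which is a probability measure on $\mathbb R^d$, and a decoder $Q^\theta(y|u)$. The loss of a pair $(q,Q)$ is

$$\ell_{q,Q}(x,y)=\int-\log Q(y|u)\,q(du|x),$$

and $\ell_\theta=\ell_{q^\theta,Q^\theta}$. For an i.i.d. sample $(X_i,Y_i)_{i\le n}$, put $\mathcal E_{\rm gap}(\theta)=|(P-P_n)\ell_\theta|$. The generalization error of an empirical risk minimizer $\hat\theta$ is $\mathcal E_{\rm gen}=(P-P_n)\ell_{\hat\theta}$.

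Given one prior $\pi_y$ for each class, the KL term is

$$\frac1n\sum_{i=1}^n\mathrm{KL}\big(q^\theta(\cdot|X_i)\,\|\,\pi_{Y_i}\big). \tag{2}$$

Its minimum over all priors is $\widehat{\mathcal I}_\theta$, the conditional mutual information of $X$ and $U$ given $Y$ under $P_n$. Let $\widehat R_{\theta,K}$ be its infimum over priors that are mixtures of at most $K$ Gaussians. Then $\widehat{\mathcal I}_\theta\le\widehat R_{\theta,K}\le\widehat R_{\theta,1}$, and $\widehat R_{\theta,1}$ is at most the usual penalty with prior $\mathcal N(0,I_d)$. Finally, set

$$\mathcal J_\theta=\min\big\{1,\ \widehat{\mathcal I}_\theta,\ \mathcal I(X;U^\theta|Y)\big\}.$$

Since $\mathcal I(X;U|Y)=\mathcal I(X;U)-\mathcal I(Y;U)$, we have $\mathcal J_\theta\le\mathcal I(X;U^\theta)$.

### 2.2 Connections with Related Results

Let $N$ be the size of an $\varepsilon$-net of $\{\ell_\theta\}$ in the supremum norm. Theorem 1 of [1] bounds $|\mathcal E_{\rm gen}|$, with probability $1-\delta$, by the maximum over the net of

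$$
2\varepsilon+\inf_{\mathcal K}\Big\{2\epsilon(\mathcal K)+r(\mathcal K)A\sqrt{\mathcal I(X;U^\theta)}\,\frac{\log n}{\sqrt n}+\cdots\Big\}+\tau_\theta\sqrt{\frac{(k+4)N}{\delta n}}+\cdots. \tag{3}
$$

Here $\mathcal K$ partitions the input space, $\epsilon(\mathcal K)$ is a discretization error, $r(\mathcal K)$ is at least the number of cells, and $A\asymp\sqrt{\log(kN/\delta)}$. The number $\tau_\theta$ is the $L_2(P)$ distance from $\ell_\theta$ to the loss $\tilde\ell_\theta$ obtained by decoding with the true posterior of $Y$ given $U$. The omitted terms involve $d$, moments of the encoder and the smallest class probability.

For inputs of dimension $d_x$, the estimates in [1, Section 4.2] give the infimum in (3) the order $(\log n/\sqrt n)^{1/(d_x+1)}$. Our bound has order $n^{-1/2}$ for the same net.

## 3 Information-Theoretic Bounds on the Generalization Error

**Assumptions 1.**

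1. There is $c=e^{-M}>0$ such that $Q^\theta(y|u)\ge c$ for all $\theta,u,y$.
2. (For part (b) only.) We have $c<1/k$, and the decoders are soft-max layers with floor $c$:
$$Q(y|u)=c+(1-kc)\frac{e^{a_y(u)}}{\sum_{y'}e^{a_{y'}(u)}}, \tag{4}$$
where the $a_y$ are arbitrary affine functions on $\mathbb R^d$.

The first item is also assumed in [1]. We do not need the compactness, continuity and moment conditions imposed there.

We use two kinds of net, both fixed before the sample is drawn. A *loss net* of radius $\varepsilon\ge0$ is an $\varepsilon$-net of $\{\ell_\theta\}$ as in Section 2.2. An *encoder net* of radius $\varepsilon$ is a list $q^1,\dots,q^N$ such that every $\theta$ has an index $j$ with

$$\|\ell_{q^\theta,Q}-\ell_{q^j,Q}\|_\infty\le\varepsilon\quad\text{for all }Q\text{ of the form (4)}.$$

It suffices that $q^\theta(\cdot|x)$ and $q^j(\cdot|x)$ are within total variation distance $\varepsilon/M$ for every $x$. An encoder that is fixed, or trained on independent data, has $N=1$ and $\varepsilon=0$.

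**Theorem 1 (Main result).** *Let $\delta\in(0,1)$, and consider either of the following cases.*

*(a) Item 1 holds and there is a loss net of radius $\varepsilon$ and size $N$. Put $\mathcal D_\theta=0$.*

*(b) Item 2 holds and there is an encoder net of radius $\varepsilon$ and size $N$. Put*

$$\mathcal D_\theta=\inf_{K\ge1}\sqrt{k^3\log k\;\frac{K\widehat R_{\theta,K}}{n}\,\log\Big(e+\frac{Kn}{\widehat R_{\theta,K}}\Big)} .$$

*Then, with probability at least $1-\delta$, simultaneously for all $\theta\in\Theta$,*

$$
\mathcal E_{\rm gap}(\theta)\le C\varepsilon+CM\left(\sqrt{\frac{\mathcal J_\theta\log N}{n}}+\frac{\log N}{n}+\sqrt{\frac{k+\log(1/\delta)}{n}}+\mathcal D_\theta\right). \tag{5}
$$

The proof is in Appendix A. We comment on the terms.

- **The information $\mathcal J_\theta$.** It belongs to the selected parameter, whereas (3) takes the worst parameter in the net. It is at most (2) for any priors, so no estimate of a population mutual information is needed. In case (a), the same event gives, for every $\lambda>0$,
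$$P\ell_\theta\le P_n\ell_\theta+\lambda\widehat{\mathcal I}_\theta+C\varepsilon+C\Big(M+\frac{M^2}{\lambda}\Big)\frac{\log N}{n}+CM\sqrt{\frac{k+\log(1/\delta)}n}.$$
Thus the regularized objective bounds the risk, and the size of the model enters at rate $1/n$.

- **The decoder term $\mathcal D_\theta$.** Taking $K=1$ gives (1), in which the KL term takes the place of the dimension of $U$. The means and covariances of the priors may be fitted to the sample at no cost. Larger $K$ moves $\widehat R_{\theta,K}$ towards $\widehat{\mathcal I}_\theta$ at the price of a factor of about $\sqrt K$.

- **The range $M$.** Part (b) also holds for the ordinary soft-max cross-entropy clipped at $M$. The proof covers both versions.

**Remark 1.** The bound (3) contains $\tau_\theta$ and not $M$, so our comparison treats the floor $c$ as fixed. If $M$ is very large, the partition can still be avoided. Jensen's inequality gives $Pe^{\tilde\ell_\theta}\le k$. Apply Bernstein's inequality to $\tilde\ell_\theta$ and Chebyshev's inequality to $\ell_\theta-\tilde\ell_\theta$ at each point of the net. With $t=\log(4N/\delta)$, this yields the bound
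$$2\varepsilon+C\log k\,\big(\sqrt{t/n}+t/n\big)+\max_\theta\tau_\theta\sqrt{2N/(\delta n)}.$$
Mutual information does not appear in it. The information term is of use only when the remaining terms are as small as they are in (5).

## 4 Assessing the Tightness of Theorem 1

Call a problem *binary Gaussian* if $k=2$, the class $\Theta$ is finite, the encoders are Gaussian with diagonal covariance, and the decoders have the form (4). The input law and the dimension $d$ are unrestricted.

**Theorem 2 (Lower bounds).** *There is a universal $c_0>0$ such that, for every $n\ge1$ and every floor $c\le1/4$, there are binary Gaussian problems of the following kinds.*

*(i) For $0<R\le n$: there is a single encoder, $\mathbb E\,\mathrm{KL}(q(\cdot|X)\|\mathcal N(0,I_d))\le R$, and every empirical risk minimizer satisfies*
$$\mathbb E\,\mathcal E_{\rm gen}\ge c_0M\sqrt{\frac{1+R\log(e+n/R)}{n}}.$$
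*When $R=n$, the encoder has $\mathcal I(X;U)\le\log(2n+1)$.*

*(ii) For $0<I\le1$ and an integer $1\le m\le n$: there are $2^m$ encoders and one decoder, each encoder has KL divergence $I$ from $\mathcal N(0,1)$ at every input, and every empirical risk minimizer satisfies $\mathbb E\,\mathcal E_{\rm gen}\ge c_0M\sqrt{Im/n}$.*

*(iii) For an integer $1\le m\le n$: there are $2^m$ encoders and one decoder, and some empirical risk minimizer has $\widehat R_{\hat\theta,1}=0$ and $\mathbb E\,\mathcal E_{\rm gen}\ge c_0Mm/n$.*

The proof is in Appendix B. The logarithm in (i) comes from input-dependent variances. By shrinking its noise in some coordinates, an input can make the decoder read other coordinates that carry much smaller weights. One hyperplane can then overfit on logarithmically many groups of inputs at once.

**Corollary 1.** *Let $c\le1/4$, $1\le R\le n$ and $1\le N\le2^n$. Consider all two-class problems with decoders (4) and at most $N$ encoders, each with expected KL divergence at most $R$ from some Gaussian. The supremum of $\mathbb E|\mathcal E_{\rm gen}|$ over these problems is, up to universal factors,*
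$$M\sqrt{\frac{\log N+R\log(e+n/R)}{n}} .$$

*Proof.* The lower bound follows from (i), and from (ii) with $I=1$ and $m=\lfloor\log_2N\rfloor$ when $N\ge2$.

For the upper bound, let $Z_j$ be the supremum of the gap over all decoders for the $j$-th encoder. Apply Theorem 1(b) to this encoder alone, with $K=1$, and integrate over $\delta$. Since $R\mapsto R\log(e+n/R)$ is concave and increasing, $\mathbb EZ_j\le CM\sqrt{R\log(e+n/R)/n}$. Changing one sample point changes $Z_j$ by at most $M/n$. The bounded differences inequality therefore gives $\mathbb E\max_jZ_j\le\max_j\mathbb EZ_j+CM\sqrt{\log N/n}$. ∎

## 5 Summary and Concluding Remarks

Mutual information and its variational bound play different roles. A small conditional mutual information lowers the cost of choosing the encoder. The KL divergence from a Gaussian prior also controls the cost of fitting a soft-max decoder, at a rate that mutual information cannot provide. Both effects are determined up to constants for two classes.

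We have not optimized the constants or the dependence on $k$. For a large encoder trained on the same sample, $\log N$ may dominate the bound. Theorem 2(ii) shows that removing this term requires further assumptions on the encoders or on the training algorithm.

## Appendix A Proof of Theorem 1

The proof has three stages.

1. Concentration and Pinsker's inequality give part (a). They reduce part (b) to a Rademacher average for one encoder.
2. We construct nested subspaces outside of which the representations look more and more Gaussian to every decoder.
3. We bound the cost of passing from one subspace to the next, and add up these costs. Counting dimensions would lose a logarithm at each step. Lemma 5 avoids this loss.

### A.1 Decoupling the Encoder from the Decoder

**Lemma 1.** *Let $\mathcal F$ be a class of functions into $[-1,1]$, and let $t\ge1$. With probability at least $1-14e^{-t}$, all $f\in\mathcal F$ satisfy*

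$$|(P-P_n)f|\le C\Big(Z+\sqrt{\min\{Pf^2,P_nf^2\}\,t/n}\Big),\qquad Z=\widehat{\mathfrak R}(\mathcal F)+\frac tn+\frac1{\sqrt n}.$$

*Proof.* For $0\le j\le\lceil\log_4n\rceil$, apply Fact 1 of Appendix C to $\{f:Pf^2\le4^{-j}\}$ with $s=t+j$. The total failure probability is at most $7e^{-t}$. Given $f$, take the largest $j$ whose class contains it. Then $4^{-j}\le4Pf^2+1/n$, $j4^{-j}\le1$ and $j/n\le C/\sqrt n$. This proves the bound with $Pf^2$.

Apply that bound also to $\{f^2:f\in\mathcal F\}$. By contraction its Rademacher average is at most $2\widehat{\mathfrak R}(\mathcal F)$, and $Pf^4\le Pf^2$. We get $Pf^2\le P_nf^2+C(Z+\sqrt{Pf^2\,t/n})$, and hence $Pf^2\le2P_nf^2+CZ$. Substitute this in the first bound and use $\sqrt{Zt/n}\le Z$. ∎

Divide all losses and $\varepsilon$ by $M$. We may assume $\log N\le n$ and $\log(1/\delta)\le n$, since otherwise (5) is trivial. In case (a), let $\mathcal G_j$ consist of the $j$-th loss in the net. In case (b), let $\mathcal G(q)$ be the set of losses of the encoder $q$ with all decoders (4), and let $\mathcal G_j=\mathcal G(q^j)$.

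Let $\mathcal C$ be the class of $[0,1]$-valued functions of $y$ alone. If $n_y$ is the number of samples with label $y$, then $\widehat{\mathfrak R}(\mathcal C)\le\sum_y\sqrt{n_y}/n\le\sqrt{k/n}$. Apply Lemma 1 to each class $\mathcal G_j-\mathcal C$ with $t=\log(28N/\delta)$, and to $\mathcal C$ with $\log(28/\delta)$ in place of $t$. All the conclusions hold together with probability at least $1-\delta$.

On this event, fix $\theta$. Let $j$ be its index in the net, and choose $g\in\mathcal G_j$ with $\|\ell_\theta-g\|_\infty\le\varepsilon$. For priors $\pi_y$, define $\psi\in\mathcal C$ by $\psi(y)=M^{-1}\int-\log Q^\theta(y|u)\,\pi_y(du)$. Pinsker's inequality gives

$$(\ell_\theta(x,y)-\psi(y))^2\le\min\{1,\mathrm{KL}(q^\theta(\cdot|x)\|\pi_y)\}.$$

Take $\pi_y$ to be the law of $U$ given $Y=y$ under $P$ or under $P_n$, whichever gives the smaller information. Then $f=g-\psi$ satisfies $\min\{Pf^2,P_nf^2\}\le(\sqrt{\mathcal J_\theta}+\varepsilon)^2$. Write $\ell_\theta=(\ell_\theta-g)+f+\psi$. Using $t\le Cn$ and $\mathcal J_\theta\le1$, we obtain (5) with $\widehat{\mathfrak R}(\mathcal G_j)$ in place of $\mathcal D_\theta$.

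In case (a) this average is zero, and the proof is complete. In case (b), the definition of an encoder net gives $\widehat{\mathfrak R}(\mathcal G_j)\le\varepsilon+\widehat{\mathfrak R}(\mathcal G(q^\theta))$. It remains to prove, for every sample,

$$\widehat{\mathfrak R}(\mathcal G(q^\theta))\le\sqrt{k/n}+C\mathcal D_\theta. \tag{6}$$

### A.2 The Rademacher Average of the Decoders

Fix $r\ge1$, a nondecreasing $\phi:\mathbb R\to[0,1]$ and a measurable $F:\mathbb R^r\to[0,1]$ such that

$$|F(z)-F(z')|\le\sum_{l=1}^r|\phi(z_l)-\phi(z'_l)|. \tag{7}$$

Let $\mathcal H$ be the class of all functions

$$h(u)=F(\langle w_1,u\rangle+b_1,\dots,\langle w_r,u\rangle+b_r),\qquad w_l\in\mathbb R^d,\ b_l\in\mathbb R.$$

Put $\kappa=r^2\log(2r)$, and write $\mathrm{Rad}[x_i(h)]=\mathbb E\sup_{h\in\mathcal H}\sum_i\sigma_ix_i(h)$. Let $\Psi(T,s)=T\log(e+s/T)$, with $\Psi(0,s)=0$. This function is nondecreasing in both arguments. It is concave and positively homogeneous, and therefore superadditive.

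**Proposition 1.** *Let $q_1,\dots,q_n$ be probability measures on $\mathbb R^d$, let $\pi$ be a mixture of $K$ Gaussians, and suppose that $T=\sum_i\mathrm{KL}(q_i\|\pi)<\infty$. Then*

$$\mathrm{Rad}[(q_i-\pi)h]\le C\sqrt{\kappa K\,\Psi(T,Kn^2)}.$$

We first deduce (6). For a decoder (4),

$$-\frac{\log Q(y|u)}M=\chi\Big(\sum_{y'\ne y}e^{a_{y'}(u)-a_y(u)}\Big),\qquad \chi(s)=\frac1M\log\frac{1+s}{1-(k-1)c+cs}.$$

For the clipped loss, take $\chi(s)=\min\{1,M^{-1}\log(1+s)\}$. In both cases $\chi:[0,\infty)\to[0,1]$ is concave and nondecreasing. Hence $|\chi(s+a)-\chi(s+b)|\le|\chi(a)-\chi(b)|$ for $s,a,b\ge0$. Changing one coordinate at a time shows that $F(z)=\chi(\sum_le^{z_l})$ satisfies (7), with $r=k-1$ and $\phi(z)=\chi(e^z)$.

Fix priors $\pi_y$ with $K$ components. Let $R$ be the value of (2), and let $T_y$ be the part of $nR$ that comes from label $y$. Apply Proposition 1 to each label separately. Since $\pi_yh\in[0,1]$ does not depend on $i$, it contributes at most $\sqrt{n_y}$. By Cauchy–Schwarz and superadditivity,

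$$n\widehat{\mathfrak R}(\mathcal G(q^\theta))\le\sum_y\Big(\sqrt{n_y}+C\sqrt{\kappa K\Psi(T_y,Kn_y^2)}\Big)\le\sqrt{kn}+C\sqrt{k\kappa K\Psi(nR,Kn^2)}.$$

Taking the infimum over the priors and over $K$ gives (6).

In Sections A.3–A.6 we prove Proposition 1 for $K=1$. The class $\mathcal H$ and the KL divergence are invariant under invertible affine maps, so we may take $\pi=\gamma=\mathcal N(0,I_d)$. Put $R_i=\mathrm{KL}(q_i\|\gamma)$.

### A.3 Extracting the Non-Gaussian Directions

Let $U_i\sim q_i$ and $G\sim\gamma$ be independent. For a subspace $V$, let $\nu_i^V$ be the law of $\Pi_VU_i+\Pi_{V^\perp}G$, and let $h^V(u)=\mathbb Eh(\Pi_Vu+\Pi_{V^\perp}G)$. Then $\nu_i^{\{0\}}=\gamma$, and

$$\nu_i^Vh=q_ih^V,\qquad \nu_i^Vh=\nu_i^Vh^{V'}\quad\text{for }V\subset V'. \tag{8}$$

Put $R_i(V)=\mathrm{KL}(\nu_i^V\|\gamma)\le R_i$. The density of $\nu_i^V$ with respect to $\gamma$ is the conditional expectation of $dq_i/d\gamma$ given $\Pi_Vu$. The chain rule therefore gives

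$$\mathrm{KL}(\nu_i^{V'}\|\nu_i^V)=R_i(V')-R_i(V)\quad\text{for }V\subset V'. \tag{9}$$

Define

$$\Delta(V)=\sup_{\dim W\le2r}\ \sum_i\mathrm{KL}(\nu_i^{V+W}\|\nu_i^V).$$

**Lemma 2.** *There are subspaces $\{0\}=V_0\subset V_1\subset\cdots$ with $\dim V_s\le2rs$ and $\sum_{s\ge0}\Delta(V_s)\le2T$. Moreover, for every subspace $V$ and every $h\in\mathcal H$,*

$$\sum_i(q_ih-\nu_i^Vh)^2\le\Delta(V)/2. \tag{10}$$

*Proof.* Let $V_{s+1}=V_s+W$, where $W$ attains at least half of the supremum defining $\Delta(V_s)$. By (9) the gains telescope, and their sum is at most $T$.

For (10), let $W$ be the span of the weight vectors of $h$. Then $q_ih=\nu_i^{V+W}h$, and Pinsker's inequality applies. ∎

### A.4 Two Covering Lemmas

The *entropy* of a partition means the logarithm of its number of cells.

**Lemma 3.** *Let $m\ge1$ and $\dim V\le8rm$, and let $\mu_1,\dots,\mu_n$ be finite signed measures. For $0<\xi<1$, there is a partition of $\mathcal H$ of entropy at most $C\kappa m\log(2/\xi)$ such that any $h,h'$ in the same cell satisfy*

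$$\sum_i\big(\mu_i(h^V-h'^V)\big)^2\le\xi^2\sum_i\|\mu_i\|^2.$$

*Consequently, $\mathrm{Rad}[\mu_ih^V]\le C\sqrt{\kappa m\sum_i\|\mu_i\|^2}$.*

*Proof.* The Gaussian vector $(\langle w_l,\Pi_{V^\perp}G\rangle)_{l\le r}$ has the law of a linear image of $Z\sim\mathcal N(0,I_r)$. Hence $h^V(u)=\mathbb E\tilde h(\Pi_Vu,Z)$, where $\tilde h=F(\tilde a_1,\dots,\tilde a_r)$ and the $\tilde a_l$ are affine on $V\times\mathbb R^r$.

We may assume that some $\mu_i$ is nonzero. Draw $u$ from the probability measure proportional to $\sum_i\|\mu_i\|\,|\mu_i|$, independently of $Z$, and let $\lambda$ be the law of $(\Pi_Vu,Z)$. By Fact 2, the functions $\phi\circ\tilde a$ can be partitioned into cells of $L_1(\lambda)$ diameter at most $\xi^2/r$, with entropy at most $Crm\log(2r/\xi)$. Do this for each of the $r$ coordinates. The total entropy is at most $C\kappa m\log(2/\xi)$.

Within a cell, (7) gives $\lambda(\tilde h-\tilde h')^2\le\lambda|\tilde h-\tilde h'|\le\xi^2$. By the Cauchy–Schwarz and Jensen inequalities,

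$$\sum_i\big(\mu_i(h^V-h'^V)\big)^2\le\sum_i\|\mu_i\|\int(h^V-h'^V)^2\,d|\mu_i|\le\xi^2\sum_i\|\mu_i\|^2.$$

The last assertion follows from Fact 3. ∎

The next lemma involves no subspace. It approximates most of the values $p_ih$, and its entropy depends only logarithmically on the weight of the exceptions.

**Lemma 4.** *Let $\rho\ge1$, and let $(p_i)_{i\in S}$ be finitely many probability measures with $\mathrm{KL}(p_i\|\gamma)\le\rho$. Let $\lambda$ be a probability measure on $S$, and let $t,\beta\in(0,1)$. There is a partition of $\mathcal H$ of entropy at most $C\kappa\rho\,t^{-4}\log^2(2/(t\beta))$ such that any $h,h'$ in the same cell satisfy*

$$\lambda\{i:|p_i(h-h')|>2t\}\le2\beta.$$

*Proof.* Say that $S'\subset S$ is *$t$-shattered* if there are levels $(v_i)_{i\in S'}$ such that, for every choice of signs, some $h$ has $\sigma_i(p_ih-v_i)\ge t$ for all $i\in S'$. We first bound $s=|S'|$.

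Let $m=\lceil4\rho/t^2\rceil$, and apply Lemma 2 to $(p_i)_{i\in S'}$. Some $V$ among $V_0,\dots,V_{m-1}$ has $\Delta(V)\le2s\rho/m$. By (8) and (10), $\sum_{i\in S'}|p_ih-p_ih^V|\le s\sqrt{\rho/m}\le st/2$ for all $h$. With sums restricted to $S'$, Lemma 3 gives

$$st\le\mathrm{Rad}[p_ih]\le st/2+C\sqrt{\kappa ms}.$$

Thus $s\le C\kappa\rho t^{-4}$.

Call $h,h'$ *separated* if $\lambda\{i:|p_i(h-h')|>t\}>\beta$, and consider a pairwise separated family. Choose a probability measure $\lambda'\ge\lambda/2$ with rational weights, and repeat coordinates so that it becomes uniform. Round each $p_ih$ down to a multiple of $t/4$. The resulting vectors use at most $5/t$ values. Any two of them differ by at least $3t/4$ on at least a fraction $\beta/2$ of the coordinates.

Suppose that a coordinate projection of these vectors contains a product of pairs with gaps at least $3t/4$. This projection cannot use two copies of one coordinate, and its coordinates are $t/4$-shattered. Fact 4 now bounds the logarithm of the size of the family by $C\kappa\rho t^{-4}\log^2(2/(t\beta))$.

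Take a maximal separated family, and assign each $h$ to a member from which it is not separated. The triangle inequality gives the required property. ∎

### A.5 Analysis of One Step

Put $\omega_i=\min\{R_i,1\}$, and let $\rho_i$ be the least element of $\{1,2,4,\dots\}$ that is at least $R_i$. Then $\omega_i\rho_i\le2R_i$. By (9) and Pinsker's inequality,

$$\|\nu_i^{V'}-\nu_i^V\|^2\le4\omega_i\quad\text{for }V\subset V'. \tag{11}$$

Define $B(m)=\sum_i\omega_i\min\{1,(\rho_i/m)^2\}$.

**Lemma 5.** *If $m\ge1$, $V\subset V'$ and $\dim V'\le8rm$, then*

$$\mathrm{Rad}[(\nu_i^{V'}-\nu_i^V)h]\le C\sqrt{\kappa m\,(\Delta(V)+B(m))}.$$

*Proof.* Write $\mu_i=\nu_i^{V'}-\nu_i^V$, $\Delta=\Delta(V)$, $B=B(m)$ and $E=V'\cap V^\perp$. We may assume $E\ne\{0\}$.

Suppose that a subspace $W\subset E$ contains the projections $\Pi_Ew_l$ of all weight vectors of $h$. Then the $w_l$ lie in $V+W+V'^\perp$, on which $\nu_i^{V'}$ and $\nu_i^{V+W}$ have the same marginal. Therefore

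$$\mu_ih=(\nu_i^{V+W}-\nu_i^V)h. \tag{12}$$

In particular, $\sum_i(\mu_ih)^2\le\Delta/2$ for every $h$. By Fact 3, it suffices to construct, for each $\eta\in(0,1)$, a partition of entropy at most $C\kappa m\log(2/\eta)$ with the following property. For $h,h'$ in one cell, the numbers $x_i=\mu_i(h-h')$ satisfy

$$\sum_ix_i^2\le C\eta^2(\Delta+B). \tag{13}$$

We take the common refinement of three partitions.

*First partition: a small $\ell_2$ part and a bounded $\ell_1$ part.* Let $r'=\min\{r,\dim E\}$ and $\zeta=(\eta^2/(2r))^{3/2}$. By a volume argument, the set of linear isometries $\mathbb R^{r'}\to E$ contains a $\zeta$-net, in operator norm, of size at most $(3/\zeta)^{8r^2m}$.

For each $h$, choose an isometry $O$ and vectors $v_l$ with $\Pi_Ew_l=Ov_l$. Choose $O_*$ in the net with $\|O-O_*\|\le\zeta$. Define $h_*\in\mathcal H$ by replacing the component $Ov_l$ of each weight vector by $O_*v_l$.

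Under $\nu_i^V$, the vector $\Pi_Eu$ is standard Gaussian on $E$ and independent of $\Pi_{E^\perp}u$. Condition on $\Pi_{E^\perp}u$. If $v_l\ne0$, the $l$-th term of (7) for the pair $h,h_*$ has the form $|\psi(A)-\psi(A_*)|$. Here $\psi$ is nondecreasing with values in $[0,1]$, and $A,A_*$ are standard normal with $\mathbb E(A-A_*)^2\le\zeta^2$. If $v_l=0$, the term vanishes. A half-line with endpoint $b$ contains exactly one of $A,A_*$ with probability at most

$$\mathbb P(|A-b|\le\zeta^{2/3})+\mathbb P(|A-A_*|>\zeta^{2/3})\le2\zeta^{2/3}.$$

Integrating over the level sets of $\psi$ and summing over $l$ gives, for every $i$,

$$\nu_i^V(h-h_*)^2\le\nu_i^V|h-h_*|\le2r\zeta^{2/3}=\eta^2. \tag{14}$$

For probability densities $p,p'$ we have $p'-p=2\sqrt p\,(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$ and $\int(\sqrt{p'}-\sqrt p)^2\le\mathrm{KL}(p'\|p)$. So for $|\varphi|\le1$,

$$|(p'-p)\varphi|\le2\sqrt{p(\varphi^2)\,\mathrm{KL}(p'\|p)}+\mathrm{KL}(p'\|p).$$

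Let $W$ be the sum of the ranges of $O$ and $O_*$, and put $d_i=\mathrm{KL}(\nu_i^{V+W}\|\nu_i^V)$. Since $\dim W\le2r$, we have $\sum_id_i\le\Delta$. By (12) and (14),

$$|\mu_i(h-h_*)|\le2\eta\sqrt{d_i}+d_i. \tag{15}$$

Now fix $O_*$, with range $W_*$. By (12) and (8), $\mu_ih_*=\mu_i^*h_*^{V'}$, where $\mu_i^*=\nu_i^{V+W_*}-\nu_i^V$. These measures depend only on $O_*$, and $\sum_i\|\mu_i^*\|^2\le2\Delta$. Apply Lemma 3 to them, with the subspace $V'$ and $\xi=\eta$.

Classify $h$ by $O_*$ and by the cell containing $h_*$. This partition has entropy at most $C\kappa m\log(2/\eta)$. Using (15) for both $h$ and $h'$, we find that within a cell

$$|x_i|\le y_i+z_i,\qquad y_i,z_i\ge0,\qquad\sum_iy_i^2\le C\eta^2\Delta,\qquad\sum_iz_i\le2\Delta. \tag{16}$$

*Second partition: indices with large divergence.* Call $i$ *heavy* if $\rho_i>m\eta^{18}$. By the definition of $B$, we have $\sum_{i\text{ heavy}}\omega_i\le\eta^{-36}B$. By (8), $\mu_ih=\mu_ih^{V'}$. Apply Lemma 3 to the heavy $\mu_i$ with $\xi=\eta^{19}$. The entropy is at most $C\kappa m\log(2/\eta)$, and by (11), within a cell,

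$$\sum_{i\text{ heavy}}x_i^2\le4\eta^2B. \tag{17}$$

*Third partition: large coordinates at the other indices.* For each $\rho\in\{1,2,4,\dots\}$ with $\rho\le m\eta^{18}$, let $S_\rho=\{i:\rho_i=\rho\}$. Indices with $\omega_i=0$ have $x_i=0$ and can be discarded. Apply Lemma 4 to both $(\nu_i^V)_{i\in S_\rho}$ and $(\nu_i^{V'})_{i\in S_\rho}$, with

$$\lambda_i\propto\omega_i,\qquad t=\eta^2,\qquad\beta=\eta^2(\rho/m)^2.$$

Since $\log^2(2/(t\beta))\le C(t\beta)^{-1/4}$, the entropy is at most $C\kappa\eta^{-9}\sqrt{\rho m}$. The sum of these entropies over $\rho\le m\eta^{18}$ is at most $C\kappa m$.

Within a cell of the common refinement, the indices in $S_\rho$ with $|x_i|>4\eta^2$ have $\lambda$-measure at most $4\beta$. Also $x_i^2\le4\omega_i$ by (11). Hence

$$\sum_{\substack{i\text{ not heavy}\\|x_i|>4\eta^2}}x_i^2\le16\eta^2\sum_\rho(\rho/m)^2\sum_{i\in S_\rho}\omega_i\le16\eta^2B. \tag{18}$$

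Every remaining index has $|x_i|\le4\eta^2$. By (16), either $|x_i|\le2y_i$ or $|x_i|\le2z_i$, so $x_i^2\le4y_i^2+8\eta^2z_i$. These indices contribute at most $C\eta^2\Delta$ in total. Together with (17) and (18), this proves (13). ∎

### A.6 Summing the Steps

If $T=0$, there is nothing to prove. If $T\ge n^2$, the trivial bound $n\le\sqrt T$ suffices. Otherwise put $m_j=2^j\lceil T/n\rceil$, and let $L$ be the least index with $m_L\ge n$. Then $L\le C\log(e+n^2/T)$.

Among the subspaces $V_s$ of Lemma 2 with $m_j\le s<2m_j$, let $V^{(j)}$ minimize $\Delta$. These subspaces are nested, with $\dim V^{(0)}\le4rm_0$ and $\dim V^{(j+1)}\le8rm_j$. Lemma 2 gives

$$\sum_jm_j\Delta(V^{(j)})\le2T. \tag{19}$$

Summing two geometric series gives

$$\sum_jm_jB(m_j)=\sum_i\omega_i\sum_j\min\{m_j,\rho_i^2/m_j\}\le4\sum_i\omega_i\rho_i\le8T. \tag{20}$$

Write $\nu_i^{(j)}=\nu_i^{V^{(j)}}$, and decompose

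$$q_i-\gamma=(\nu_i^{(0)}-\gamma)+\sum_{j=0}^{L-1}(\nu_i^{(j+1)}-\nu_i^{(j)})+(q_i-\nu_i^{(L)}).$$

By (8), (11) and Lemma 3, the first term contributes at most $C\sqrt{\kappa m_0\sum_i\omega_i}$. This is at most $C\sqrt{\kappa T}$, because $m_0\le1+T/n$ and $\sum_i\omega_i\le\min\{n,T\}$.

By (10) and (19), the last term contributes at most $\sqrt{n\Delta(V^{(L)})/2}\le\sqrt{nT/m_L}\le\sqrt T$.

By Lemma 5, Cauchy–Schwarz, (19) and (20), the middle terms contribute at most $C\sqrt{\kappa LT}$. This proves Proposition 1 for $K=1$.

### A.7 Mixture Priors

Let $\pi=\sum_{z=1}^Kp_z\gamma_z$, and let $\pi(z|u)$ be the posterior of the component. Under the joint law $q_i(du)\pi(z|u)$, let $\lambda_i$ be the law of $z$, and let $q_{iz}$ be the law of $u$ given $z$. The chain rule gives

$$\mathrm{KL}(q_i\|\pi)=\mathrm{KL}(\lambda_i\|p)+\sum_z\lambda_{iz}\mathrm{KL}(q_{iz}\|\gamma_z).$$

Put $\tilde q_{iz}=\lambda_{iz}q_{iz}+(1-\lambda_{iz})\gamma_z$ and $T_z=\sum_i\mathrm{KL}(\tilde q_{iz}\|\gamma_z)$. By convexity, $\sum_zT_z\le T$. We have

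$$q_i-\pi=\sum_z(\tilde q_{iz}-\gamma_z)+\sum_z(\lambda_{iz}-p_z)\gamma_z.$$

By the case $K=1$, the first sum contributes at most $C\sum_z\sqrt{\kappa\Psi(T_z,n^2)}\le C\sqrt{\kappa K\Psi(T,Kn^2)}$. Since $\gamma_zh\in[0,1]$, the second contributes at most

$$\sum_z\Big(\sum_i(\lambda_{iz}-p_z)^2\Big)^{1/2}\le\Big(K\sum_i\|\lambda_i-p\|_1^2\Big)^{1/2}\le\sqrt{2KT},$$

by Pinsker's inequality. This completes the proofs of Proposition 1 and Theorem 1. ∎

## Appendix B Proof of Theorem 2

Take labels $\pm1$ and a finite input space. For an affine function $a$, use the decoder

$$Q(y|u)=c+\frac{1-2c}{1+e^{-\beta ya(u)}}.$$

In all our examples $a(U)\ne0$ almost surely. As $\beta\to\infty$, the loss therefore converges to

$$\bar\ell-M'y\,p(x),\qquad p(x)=q(a>0\,|\,x)-\tfrac12,\qquad M'=\log\frac{1-c}c\ge\frac M2,$$

where $\bar\ell$ depends only on $c$. The classes are finite, so the convergence is uniform. It suffices to prove the bounds in the limit and then fix a large $\beta$.

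In (i) and (ii), let $Y$ be uniform and independent of $X$. All limiting risks then equal $\bar\ell$. Uniformly over samples and empirical risk minimizers,

$$\mathcal E_{\rm gen}\to\frac{M'}n\max_\theta\sum_xp_\theta(x)Z_x,\qquad Z_x=\sum_{i:X_i=x}Y_i. \tag{21}$$

With $\lambda_x=nP_X(x)$, we have $\mathbb EZ_x^2=\lambda_x$ and $\mathbb EZ_x^4\le\lambda_x+3\lambda_x^2$. Hölder's inequality gives

$$\mathbb E|Z_x|\ge\frac{\lambda_x}{\sqrt{1+3\lambda_x}}\ge\frac{\sqrt{\lambda_x}}{12}\quad\text{if }\lambda_x\ge\frac1{128}. \tag{22}$$

Below, $\Phi$ is the standard normal distribution function.

### B.1 The Decoder Term

If $R<n^{-1/2}$, then $R\log(e+n/R)\le C$. Use a single input, the encoder $\mathcal N(0,1)$ and the two constant functions $a=\pm1$. The claim follows from (21) and (22).

Now let $n^{-1/2}\le R\le n$. Put

$$m_j=2^j\lceil R\rceil,\qquad A=\frac{nR}{\lceil R\rceil^2},\qquad L=\max\{1,\lfloor\log_8A\rfloor\}.$$

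If $R\ge1$, then $A\ge n/(4R)$. If $R<1$, then $A\ge\sqrt n\ge(n/R)^{1/3}$. In both cases,

$$L\ge C^{-1}\log(e+n/R),\qquad L4^L\le8^L\le32A.$$

*Inputs.* For $1\le j\le L$ and $1\le b\le m_j$, the input $(j,b)$ has probability $R/(4Lm_j^2)$. These probabilities sum to at most $1/4$. An additional input $0$ receives the remaining mass. Every nonzero input has $\lambda_x\ge A/(4L4^L)\ge1/128$.

*Encoder.* The latent coordinates are also indexed by the pairs $(j,b)$, and those with a given $j$ form block $j$. At input $0$, the encoder is $\mathcal N(0,I_d)$. At input $(j,b)$, it has mean $\sqrt{m_j}\,e_{(j,b)}$. Its standard deviation is $4^{-(j-j')}$ on each block $j'<j$, and $1$ on all other blocks.

A centered coordinate with standard deviation $\tau\le1$ contributes at most $\log(1/\tau)$ to the KL divergence. So the divergence at $(j,b)$ is at most

$$\frac{m_j}2+\sum_{l\ge1}m_j2^{-l}\,l\log4\le4m_j.$$

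Its expectation is at most $\sum_{j=1}^Lm_j\cdot\frac R{4Lm_j^2}\cdot4m_j=R$.

*Decoders.* For each sign vector $s$, let

$$a_s(u)=\sum_{j,b}\frac{2^{-j}s_{j,b}}{\sqrt{m_j}}\,u_{j,b}.$$

At input $(j,b)$, the variable $a_s(U)$ is Gaussian with mean $2^{-j}s_{j,b}$. Its variance does not depend on $s$ and is at most

$$\sum_{j'<j}4^{-j'}16^{-(j-j')}+\sum_{j'\ge j}4^{-j'}\le4^{-j}\Big(\frac13+\frac43\Big)\le2\cdot4^{-j}.$$

Hence $p_s(j,b)=s_{j,b}\alpha_j$, with $\alpha_j\ge\Phi(1/\sqrt2)-1/2>1/4$. Also $p_s(0)=0$. The signs can be chosen separately for all nonzero inputs. By (22), the expectation of the limit in (21) is at least

$$\frac{M'}n\sum_{j=1}^Lm_j\cdot\frac14\cdot\frac1{12}\sqrt{\frac{nR}{4Lm_j^2}}=\frac{M'}{96}\sqrt{\frac{LR}n}.$$

Adding the two constant functions $a=\pm1$ to the class also gives the lower bound $M'/(24\sqrt n)$. The larger of these two bounds proves the inequality in (i).

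When $R=n$, we have $L=1$ and there are $2n+1$ inputs. Thus $\mathcal I(X;U)\le\log(2n+1)$.

### B.2 The Encoder Terms

For (ii), let $X$ be uniform on $\{1,\dots,m\}$, and let $a(u)=u$. For $s\in\{\pm1\}^m$, let $q_s(\cdot|x)=\mathcal N(s_x\sqrt{2I},1)$. Its divergence from $\mathcal N(0,1)$ is $I$. We have $p_s(x)=s_x(\Phi(\sqrt{2I})-1/2)$, and $\Phi(\sqrt{2I})-1/2\ge\sqrt I/C$ for $I\le1$. Since $\lambda_x=n/m\ge1$, equations (21) and (22) give the claim.

For (iii), let $Y=1$ always. Give each of the inputs $1,\dots,m$ probability $1/(2n)$, and give the remaining mass to an input $0$. Use $a(u)=u$ and the encoders $\mathcal N(s_x,1)$, where $s_0=1$ and $s_1,\dots,s_m\in\{\pm1\}$.

Choose $s_x=-1$ exactly at the nonzero inputs absent from the sample. The decoder's loss decreases in $u$, so this choice minimizes the empirical risk. Every training input is encoded by $\mathcal N(1,1)$, so $\widehat R_{\hat\theta,1}=0$. Each nonzero input is absent with probability $(1-1/(2n))^n\ge1/2$. The expected mass of these absent inputs is therefore at least $m/(4n)$. On them, the limiting loss exceeds the training loss by $M'(2\Phi(1)-1)$. This proves (iii). ∎

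## Appendix C Auxiliary Results

**Fact 1** ([11, Theorem 2.1], with $\alpha=1/2$, in both directions). *Let $\mathcal F$ be a class of functions into $[-1,1]$, each of variance at most $v$. For $s>0$, with probability at least $1-4e^{-s}$,*
$$\sup_{f\in\mathcal F}|(P-P_n)f|\le6\widehat{\mathfrak R}(\mathcal F)+\sqrt{2vs/n}+11s/n.$$

**Fact 2** ([17]; [18, Chapter 11]). *A class of $[0,1]$-valued functions of pseudo-dimension at most $p$ has, for every probability measure $\lambda$, a $\xi$-cover in $L_1(\lambda)$ of size at most $e(p+1)(2e/\xi)^p$. For a fixed nondecreasing $\phi$, the functions $\phi\circ a$, with $a$ affine on $\mathbb R^D$, have pseudo-dimension at most $D+1$.*

**Fact 3** (a case of Dudley's entropy bound [16]). *Let $\mathcal A\subset\mathbb R^n$ have Euclidean diameter at most $s$. Suppose that, for every $\eta\in(0,1)$, it is covered by at most $(2/\eta)^D$ sets of diameter at most $\eta s$. Then $\mathbb E\sup_{x\in\mathcal A}\sum_i\sigma_ix_i\le Cs\sqrt D$.*

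**Fact 4** ([15, Corollary 2.5]). *Let $n,p\ge2$ be integers, $\beta\in(0,1)$ and $g>0$. Suppose that any two distinct points of $\mathcal A\subset\{1,\dots,p\}^n$ differ by at least $g$ on at least $\beta n$ coordinates. Let $v$ be the largest size of a set $S$ such that the projection of $\mathcal A$ onto $S$ contains a product $\prod_{i\in S}\{a_i,b_i\}$ with all $|a_i-b_i|\ge g$. Then $\log|\mathcal A|\le Cv\log^2(p/\beta)$.*
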